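# Regret-free agenda-setting in ranking: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A committee ranks finitely many alternatives by voting on pairs, with transitivity imposed after each vote. Its chair has a strict preference and chooses the pairs. She does not know the majorities, which are decisive and do not depend on her agenda. Curello and Sinander (2023) proved that her regret-free strategies are exactly the efficient ones, and exactly those that avoid two errors. We give a short, self-contained proof. Its key step is that the two errors are the same error: offering a pair that is not adjacent in the chair's provisional list. The regret-free strategies are therefore the *bubble strategies*, which start from her own ranking and only ever compare neighbours.

## 1 Introduction

When majorities are cyclic, the ranking that a committee adopts depends on the order in which it takes its votes. A chair who controls that order can exploit it, even without knowing how the votes will go. Curello and Sinander (2023), henceforth CS, showed how well she can do. If the majorities are fixed, she has strategies that are *regret-free*: full knowledge of the majorities would never have let her reach an unambiguously better ranking.

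The central result of CS describes these strategies in two ways (their Theorems 2 and 3). They are the *efficient* strategies, which respect every comparison on which chair and majority agree. They are also the strategies that never *miss an opportunity* or *take a risk*. The original proof passes through four lemmata, one of them resting on Suzumura's extension theorem, and a lengthy case analysis.

We prove the same result using two ideas. The first concerns behaviour. Complete the decisions taken so far by settling each open pair as the chair would like. Written out, the definitions of the two errors say precisely that this completion puts some alternative between the two on offer. A chair who avoids errors is thus keeping a list and comparing neighbours, and it is easy to see that this is efficient.

The second idea concerns outcomes. An inefficient outcome ranks some pair against the chair's wishes although that pair was never voted on. Regard the outcome itself as a pattern of majorities, and reverse that one pair. The strategy cannot detect the change, but a better ranking is now available, and we can write it down in one line.

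The list also gives the existence of regret-free strategies and both tightness results of CS in a few lines each. For completeness, an appendix proves their remaining theorem, on lexicographic priorities. The main proof does not use it.

### 1.1 Related literature

The model and the statements below are due to CS, apart from those involving bubble strategies and completions. We follow their numbering of theorems and propositions (version of 28 September 2022), and we know of no earlier proof of the characterisation besides theirs. For the wider literature on agendas, which goes back to Black (1958) and Farquharson (1969), see their §1.1.

We assume none of their results, but we reuse some of their ideas. Observation 2 and Lemma 1 are theirs, with essentially their proofs. The devices of reversing one pair in a ranking, and of splitting a block of alternatives around a pivot, both occur in their appendix C.2. They are used there at the moment of the first error, which requires a partial ranking to be extended with some care. We apply them to the final ranking, where nothing needs extending. Our appendix condenses their appendix D and keeps its method.

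Sorting by exchanges of neighbours is classical (Knuth, 1998, §5.2.2). In rank aggregation, the 'local Kemenization' of Dwork, Kumar, Naor and Sivakumar (2001) adjusts an initial ranking by insertion, departing from it only where a majority agrees. In the present terms, its output is reachable and efficient.

The relation 'more aligned than' is the weak order on permutations. Partial orders whose linear extensions form an interval of the weak order were studied by Björner and Wachs (1991) and by Chatel, Pilaud and Pons (2019). The completion that we use appears in the latter paper. What we add is its identification with the errors of CS.

### 1.2 Roadmap

The model is in §2. In §3, we introduce bubble strategies and show that they are regret-free (Theorem 1). In §4, we prove the characterisation (Theorems 2 and 3), deduce its tightness (Propositions 1 and 2), and state the result on priorities (Theorem 4).

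## 2 Environment

Let $\mathcal X$ be a set of $n$ alternatives. A *proto-ranking* is an irreflexive and transitive relation on $\mathcal X$. A *ranking* is a proto-ranking that ranks every pair of distinct alternatives. We write rankings as lists, top first, and call neighbours in the list *adjacent*.

### 2.1 Interaction

In each period, the chair offers a pair that is still unranked. The winner of the vote is placed above the loser, and the transitive closure is taken. A *history* records the pairs offered so far and their winners. The proto-ranking at a history is the transitive closure of the results of its votes, and the history is *terminal* iff this is a ranking. A *strategy* selects an unranked pair at each non-terminal history.

### 2.2 The majority will

Votes are decided by a *majority will* $W$, which may be any total and asymmetric relation: $x$ beats $y$ iff $x \mathrel W y$. A strategy $\sigma$ and a majority will generate a terminal history, the *play*, whose ranking is the *outcome*. Initial segments of the plays of $\sigma$ are *on the path* of $\sigma$.

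A strategy sees only the votes that it has called. By induction on the length of the history, we therefore have:

**Observation 1.** If $h$ is on the path of $\sigma$ and $W$ agrees with the result of every vote in $h$, then the play of $\sigma$ under $W$ begins with $h$.

### 2.3 Reachable rankings

A ranking is *$W$-reachable* iff some strategy has it as its outcome under $W$.

**Observation 2.** A ranking $R$ is $W$-reachable iff $W$ agrees with $R$ on every $R$-adjacent pair.

*Proof.* A pair that ends up adjacent cannot have been ranked by transitivity, so it was voted on. Conversely, if $W$ agrees with $R$ on the adjacent pairs, then offering these from the top down produces $R$. ∎

### 2.4 Regret-free strategies

The chair's preference is a ranking $\succ$. A ranking $R$ gets the pair $x \succ y$ *right* iff $x \mathrel R y$, and *wrong* otherwise. We call $R'$ *more aligned* than $R$ iff $R'$ gets right every pair that $R$ gets right. We call $R$ *$W$-unimprovable* iff no $W$-reachable $R' \ne R$ is more aligned than $R$.

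**Definition 1.** A strategy is *regret-free* iff, for every majority will $W$, it yields a $W$-unimprovable outcome under $W$.

## 3 Existence of regret-free strategies

### 3.1 Efficiency

A ranking $R$ is *$W$-efficient* iff $x \succ y$ and $x \mathrel W y$ together imply $x \mathrel R y$. A strategy is *efficient* iff, for every $W$, it yields a $W$-efficient outcome under $W$.

**Lemma 1.** Efficient strategies are regret-free.

*Proof.* Let $R$ be $W$-efficient, and let $R' \ne R$ be $W$-reachable. Since the two lists differ, some $x$ sits directly above some $y$ in $R'$ although $y \mathrel R x$. Observation 2 gives $x \mathrel W y$, so efficiency forces $y \succ x$. This pair is right in $R$ and wrong in $R'$, so $R'$ is not more aligned than $R$. ∎

### 3.2 Bubble strategies

Let the chair keep a provisional list $L$, initially equal to $\succ$. She offers an unranked pair that is adjacent in $L$. If the lower of the two wins, she swaps them, and otherwise she leaves the list alone. She then repeats.

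Call any history that can arise in this way a *bubble history*. A *bubble strategy* is one whose plays are all bubble histories.

**Example.** Let $\alpha \succ \beta \succ \gamma$ and $\alpha \mathrel W \gamma \mathrel W \beta \mathrel W \alpha$. A bubble strategy may open with $\{\beta,\gamma\}$, which turns the list into $\alpha\gamma\beta$. It must then offer $\{\alpha,\gamma\}$, and the outcome is $\alpha\gamma\beta$. Opening with $\{\alpha,\beta\}$ leads instead to $\beta\alpha\gamma$. It may not open with $\{\alpha,\gamma\}$.

The list can be read off from the decisions taken. Define the *completion* $P^*$ of a proto-ranking $P$ to agree with $P$ on the pairs that $P$ ranks, and with $\succ$ on all other pairs:

$$x \mathrel{P^*} y \quad\text{iff}\quad x \mathrel P y \ \text{ or } \ (x \succ y \text{ and not } y \mathrel P x). \tag{1}$$

The completion is always total and asymmetric, but it need not be transitive.

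**Lemma 2.** At a bubble history with proto-ranking $P$ and list $L$,

1. $P \subseteq L$, and
2. every pair that $L$ gets wrong has been voted on.

Consequently $L = P^*$, and unless the history is terminal, some $L$-adjacent pair is unranked.

*Proof.* Both properties hold initially. A vote on an adjacent pair changes the list on that pair at most, so property 2 persists. That pair was unranked, so the new list contains the old proto-ranking as well as the result of the vote. Being transitive, it contains the new proto-ranking, so property 1 persists.

By property 1, $L$ agrees with $P$ on ranked pairs. By property 2, it agrees with $\succ$ on unranked pairs. Hence $L = P^*$. Finally, if $P$ ranks all $L$-adjacent pairs, then $P = L$ by property 1 and transitivity, and the history is terminal. ∎

The chair can thus always continue, so bubble strategies exist. One of them is *insertion sort*. Label the alternatives $1 \succ \dots \succ n$. In rounds $k = n-1, \dots, 1$, insertion sort pits $k$ against the already-ranked alternatives $k+1, \dots, n$, from the highest-ranked downwards, until $k$ wins or has met them all. At the start of round $k$, the list consists of $1, \dots, k$ followed by these alternatives. Each defeat moves $k$ down one place, so $k$ is always adjacent to its next opponent.

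**Theorem 1.** Every bubble strategy, and in particular insertion sort, is efficient and hence regret-free.

*Proof.* By Lemma 2, the outcome $R$ under $W$ is the final list. If $x \succ y$ and $y \mathrel R x$, then the pair was voted on by property 2, so $y \mathrel W x$. Thus $R$ is $W$-efficient, and Lemma 1 applies. ∎

## 4 Properties of regret-free strategies

### 4.1 Outcomes

**Theorem 2.** The regret-free strategies are exactly the efficient ones.

*Proof.* Given Lemma 1, it remains to show that an inefficient strategy $\sigma$ is not regret-free. Under some $W$, its outcome $R$ has $y \mathrel R x$ although $x \succ y$ and $x \mathrel W y$. Every vote in the play agrees with both $R$ and $W$, so $\{x,y\}$ was not voted on.

Let $W'$ be the majority will that equals $R$ except that $x \mathrel{W'} y$. By Observation 1, the outcome of $\sigma$ under $W'$ is again $R$. Write

$$R = A\; y\; B\; x\; C,$$

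where $A$, $B$ and $C$ are possibly empty lists. Keeping their order, split the members of $B$ into the list $B^+$ of those $\succ$-better than $y$ and the list $B^-$ of those $\succ$-worse. Put

$$R' = (A\; B^+\, x)\,(y\; B^-\, C) \ne R.$$

Each bracket is a sublist of $R$ containing only one of $x$ and $y$, so $W'$ agrees with $R'$ within each bracket. At the join, $x \mathrel{W'} y$. Hence $R'$ is $W'$-reachable by Observation 2.

The rankings $R$ and $R'$ can differ only on pairs $\{a,b\}$ with $a$ in $B^+x$ and $b$ in $yB^-$. Such a pair has $a \succ y \succeq b$ and $a \mathrel{R'} b$, so $R'$ gets it right. Thus $R'$ is more aligned than $R$, and $R$ is not $W'$-unimprovable. ∎

### 4.2 Behaviour

The errors of CS are defined as follows.

**Definition 2.** Let $x \succ y$ be unranked by a proto-ranking $P$. Offering $\{x,y\}$ at $P$ *misses an opportunity* iff some $z$ satisfies

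- (i) $x \succ z \succ y$, not $z \mathrel P x$, and not $y \mathrel P z$.

It *takes a risk* iff some $z$ satisfies one of

- (ii) $x \mathrel P z$, $z \succ y$, and not $y \mathrel P z$;
- (iii) $x \succ z$, not $z \mathrel P x$, and $z \mathrel P y$.

In either event, we call the offer an *error*.

**Lemma 3.** Offering an unranked pair $x \succ y$ at $P$ is an error iff $x \mathrel{P^*} z \mathrel{P^*} y$ for some $z$.

*Proof.* Expanding both $x \mathrel{P^*} z$ and $z \mathrel{P^*} y$ by (1) gives four possibilities. One is $x \mathrel P z \mathrel P y$, which cannot occur since $\{x,y\}$ is unranked. The other three are (i), (ii) and (iii). ∎

At a bubble history we have $P^* = L$, and an unranked pair $x \succ y$ has $x \mathrel L y$. So by Lemma 3, an unranked pair can be offered there without error iff it is adjacent in the list. By induction on length,

$$\text{a history is free of errors iff it is a bubble history.} \tag{2}$$

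**Theorem 3.** For any strategy $\sigma$, the following are equivalent:

- (a) $\sigma$ is regret-free.
- (b) On its path, $\sigma$ never misses an opportunity or takes a risk.
- (c) $\sigma$ is a bubble strategy.

*Proof.* By (2), (b) implies (c). By Theorem 1, (c) implies (a).

Now assume (a), so that $\sigma$ is efficient by Theorem 2. Suppose that it offers $x \succ y$ at an on-path history with proto-ranking $P$. Let $W$ be the majority will that equals $P^*$ except that $y \mathrel W x$. Since $W \supseteq P$, the play under $W$ reaches this history by Observation 1, and then $y$ beats $x$. So the outcome $R$ contains $P$ and has $y \mathrel R x$.

On every other pair unranked by $P$, the majority will $W$ agrees with $\succ$, so by efficiency $R$ does too. Thus $R$ agrees with $P^*$ on all pairs but $\{x,y\}$. If the offer were an error, Lemma 3 would give $x \mathrel R z \mathrel R y$ for some $z$, contradicting $y \mathrel R x$. Hence (b) holds. ∎

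This completes the proof of the characterisation.

### 4.3 Tightness

**Proposition 1.** If a ranking $R$ is $W$-reachable and $W$-efficient, then it is the outcome under $W$ of some regret-free strategy.

*Proof.* We build a terminal bubble history whose votes all agree with both $W$ and $R$. Given a non-terminal history of this kind, we have $P \subseteq R$, and we extend it as follows.

- If $L = R$, offer an unranked adjacent pair, which exists by Lemma 2. On this pair, $W$ agrees with $R$ by Observation 2.
- If $L \ne R$, then some $x$ sits directly above some $y$ in $L$ although $y \mathrel R x$. This pair is unranked because $P \subseteq L \cap R$, so $x \succ y$ because $L = P^*$. As $R$ is $W$-efficient, $y \mathrel W x$. Offer this pair.

Now take a bubble strategy that follows the resulting terminal history for as long as the votes match it. Its outcome under $W$ is $R$, and it is regret-free by Theorem 1. ∎

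**Proposition 2.** At any non-terminal history that is free of errors, some pair can be offered without error.

*Proof.* Combine (2) with the last assertion of Lemma 2. ∎

### 4.4 Priorities

Label the alternatives $1 \succ \dots \succ n$, and draw $W$ uniformly from the set of all majority wills. Given a strategy, let $N_k$ be the number of alternatives among $k+1, \dots, n$ that its outcome places below $k$.

Let $\mathcal B_0$ be the set of all strategies. For $k = 1, \dots, n-1$, let $\mathcal B_k$ consist of the strategies in $\mathcal B_{k-1}$ whose $N_k$ first-order stochastically dominates that of every strategy in $\mathcal B_{k-1}$. The members of $\mathcal B_{n-1}$ are called *lexicographic*.

**Theorem 4.** A strategy is lexicographic iff it has the same outcome as insertion sort under every majority will.

The proof is in the appendix.

## 5 Concluding remarks

The list makes the advice of CS simple to follow. The chair writes down her own ranking, repeatedly offers any two neighbours that are still unranked, and swaps them when the vote goes against her. Every regret-free strategy is of this form.

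We have treated the baseline model, in which majorities are fixed and decisive. We have not addressed the supplementary results of CS, such as those on indecisive votes and strategic voting.

## Appendix: proof of Theorem 4

Write $\mathcal X_k = \{k, \dots, n\}$. A *$k$-vote* is a vote between $k$ and a member of $\mathcal X_{k+1}$. Call a strategy *$k$-orderly* iff, whenever it offers a $k$-vote $\{k,u\}$ on its path, $u$ is already ranked above every other member of $\mathcal X_{k+1}$ that $k$ has yet to meet in a vote. (This property appears in Lemma 7 of CS.) Insertion sort is $k$-orderly for every $k$.

The definition has the following consequence for any $k$-orderly strategy.

> **(O)** Alternative $k$ meets members of $\mathcal X_{k+1}$ in the order in which they are finally ranked, starting from the top and skipping none. A win ends the $k$-votes, since it ranks $k$ above all those not yet met.

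A *chain* is a sequence of alternatives each of which has beaten the next in a vote. Thus $u$ is ranked above $v$ iff a chain leads from $u$ to $v$. No chain repeats an alternative.

**Lemma 4.** Let $\sigma$ be $j$-orderly for every $j < k$, and let $u, v \in \mathcal X_k$. If $u$ is ranked above $v$ at an on-path history, then at that history some chain within $\mathcal X_k$ leads from $u$ to $v$.

*Proof.* Give the vote of period $t$ the weight $2^t$, and take a chain from $u$ to $v$ of least total weight. Suppose that its $\succ$-best member $j$ lies outside $\mathcal X_k$. Then $j$ has neighbours $w, w' \in \mathcal X_{j+1}$ in the chain, where $w$ beat $j$ and $j$ beat $w'$.

By (O), the vote on $\{j,w\}$ came first, say in period $t$. By orderliness, $w$ was by then ranked above $w'$. So a chain of earlier votes, of total weight less than $2^t$, leads from $w$ to $w'$. Substituting it for $w, j, w'$ gives a lighter chain, which is a contradiction. ∎

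Let $M_k = n - k - N_k$ be the number of members of $\mathcal X_{k+1}$ finally ranked above $k$.

**Lemma 5.** Let $\sigma$ be $j$-orderly for every $j < k$. Then

$$\Pr(M_k \ge m) \ge 2^{-m} \qquad \text{for } m = 1, \dots, n-k,$$

with equality for every $m$ iff $\sigma$ is $k$-orderly. In that case, the $k$-votes continue until $k$ wins one or has met all of $\mathcal X_{k+1}$.

*Proof.* Let $D$ be the number of $k$-votes that $k$ loses before first winning one, with $D = n-k$ if it wins none. In the latter event, $k$ finishes last in $\mathcal X_k$ by Lemma 4. So $M_k \ge D$ always.

For $0 \le m < n-k$, let $E_m \subseteq \{D \ge m\}$ be the event that $k$ loses its first $m$ $k$-votes and another is offered. Every vote concerns a new pair, so it is a fair coin toss given the history. Hence

$$\Pr(D = m) = \tfrac12 \Pr(E_m) \le \tfrac12 \Pr(D \ge m). \tag{3}$$

By induction, $\Pr(M_k \ge m) \ge \Pr(D \ge m) \ge 2^{-m}$ for $m \le n-k$.

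*Suppose that $\sigma$ is $k$-orderly.* If $k$ wins no $k$-vote, then it finishes last in $\mathcal X_k$. By Lemma 4, it has then met the lowest-ranked member of $\mathcal X_{k+1}$, and by (O) it has met them all. This proves the final assertion. It also shows that $E_m = \{D \ge m\}$, so that (3) holds with equality. Since $M_k = D$ by (O), every bound is attained.

*Suppose that $\sigma$ is not $k$-orderly.* Take a shortest on-path history at which it offers a $k$-vote $\{k,u\}$ although $u$ is not ranked above some other $v \in \mathcal X_{k+1}$ that $k$ has yet to meet. The earlier $k$-votes were orderly, so $k$ lost them all, as a win would have ranked it above $u$. By Lemma 4, $k$ is not ranked above $v$, and this remains true after $k$ beats $u$.

Extend the resulting proto-ranking to a ranking $W$ with $v \mathrel W k$. Under the majority will $W$, the play passes through this history, $k$ beats $u$, and the outcome is $W$ itself. Both $v$ and the $D$ earlier opponents of $k$ finish above $k$, so $M_k > D$ at this $W$. Taking $m$ to be this value of $M_k$ gives $\Pr(M_k \ge m) > \Pr(D \ge m) \ge 2^{-m}$. ∎

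*Proof of Theorem 4.* We claim that $\mathcal B_k$ consists of the strategies that are $j$-orderly for every $j \le k$. This is trivial for $k = 0$. If it holds for $k-1$, then the bounds of Lemma 5 apply throughout $\mathcal B_{k-1}$, and insertion sort attains them. So $\mathcal B_k$ consists of the members of $\mathcal B_{k-1}$ that attain them, namely the $k$-orderly ones. This proves the claim.

In particular, insertion sort is lexicographic. So is any strategy with the same outcomes, since membership of each $\mathcal B_k$ depends only on outcomes.

Conversely, a lexicographic strategy is $k$-orderly for every $k < n$. By (O) and the final assertion of Lemma 5, its outcome under $W$ places $k$, within $\mathcal X_k$, directly above the highest-ranked $u \in \mathcal X_{k+1}$ with $k \mathrel W u$, or last if there is no such $u$. Insertion sort does the same. The two outcomes therefore agree on $\mathcal X_n, \mathcal X_{n-1}, \dots, \mathcal X_1$ in turn. ∎

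## References

Björner, A., & Wachs, M. L. (1991). Permutation statistics and linear extensions of posets. *Journal of Combinatorial Theory, Series A*, 58, 85–114.

Black, D. (1958). *The theory of committees and elections*. Cambridge University Press.

Chatel, G., Pilaud, V., & Pons, V. (2019). The weak order on integer posets. *Algebraic Combinatorics*, 2, 1–48. arXiv:1701.07995.

Curello, G., & Sinander, L. (2023). Agenda-manipulation in ranking. *Review of Economic Studies*, 90, 1865–1892. arXiv:2001.11341.

Dwork, C., Kumar, R., Naor, M., & Sivakumar, D. (2001). Rank aggregation methods for the Web. *Proceedings of the 10th International Conference on World Wide Web*, 613–622.

Farquharson, R. (1969). *Theory of voting*. Yale University Press.

Knuth, D. E. (1998). *The art of computer programming, volume 3: Sorting and searching* (2nd ed.). Addison-Wesley.
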